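# On the Optimality of Non-Convergent Q-Learning in Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When Q-Learning is applied directly to the observations of a POMDP, it may fail to converge, and its fixed points may prescribe the worst available policy. Perkins and Pendrith (2002) noticed in one simulation that a non-converging agent earned more than a converging one, and asked how general this is. We show that unmodified Q-Learning with a constant learning rate α carries out a global search over policies. If exploration is rare and the discount rate is close enough to one, its average reward is at least (1−α)² times that of the best deterministic reactive policy, less an arbitrarily small error. If the rewards are continuously distributed and α is small, its greedy policy is globally optimal in that class at all but an arbitrarily small fraction of time steps. A single parameter schedule, independent of the POMDP, earns at least the best reward in the class almost surely. We assume only recurrence. The observations need not be even approximately Markovian.

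## 1. Introduction

The simplest way to use Q-Learning in a partially observable Markov decision process (POMDP) is to store one value per observation-action pair and ignore the hidden state. A natural goal for such an agent is to do as well as the best mapping from observations to actions. There are well-known reasons to expect that it will not. The learned values can favor poor policies (Singh et al., 1994; Pendrith & McGarity, 1998), action-value methods can oscillate (Gordon, 1996), and finding the best mapping is NP-hard (Littman, 1994).

Perkins and Pendrith (2002) proved that continuous exploration strategies always admit fixed points. Their experiment also contained a surprise. A softmax agent settled at a fixed point and earned little, while an ε-greedy agent never settled and followed the optimal policy most of the time. They left the generality of this effect open.

Later performance guarantees restrict the harm done by partial observability. Majeed and Hutter (2018) require the optimal action values to be representable. Kara and Yüksel (2023) use windows of history and require filter stability. Dong et al. (2022) bound the loss of an optimistic variant by the distortion of its representation. Eberhard et al. (2026) modify the behavior policy and obtain the optimal reactive policy in episodic tasks under "rewire-robustness," a condition weaker than representability. In the other direction, Satpathy (2026) shows that softmax learners with decreasing learning rates can converge to poor equilibria or cycle. In one of his examples the cycle beats the equilibrium but falls short of the best representable policy.

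In this paper we show that no restriction of this kind is needed once convergence is given up. Let $J^*$ be the average reward of the best deterministic reactive policy in a recurrent POMDP. Fix the learning rate $\alpha$, let $\epsilon\to0$, and take any discount rate with $1-\gamma\le\epsilon^{\log(1/\epsilon)}$. We prove the following about ε-greedy Q-Learning.

- Its average reward is at least $(1-\alpha)^2J^*-o(1)$ (Theorem 1). With slowly varying parameters it is at least $J^*$ (Corollary 1).
- With continuously distributed rewards and small $\alpha$, its greedy policy attains $J^*$ at a fraction $1-o(1)$ of the time steps (Theorem 2).

Both theorems also cover continuous approximations to ε-greedy selection. They hold even when every fixed point prescribes the worst policy. One could of course reach $J^*$ by testing every policy in turn. The point is that the textbook algorithm already reaches it.

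The mechanism has precedents in game theory. Wunder et al. (2010) found that non-converging Q-learners can beat the equilibrium payoff in the Prisoner's Dilemma. Banchio and Mantegazza (2022) used a fluid limit to trace such behavior to the slow updating of rarely chosen actions, which is also the source of our effect. Comparing the rarity of entering and leaving a state is the standard way to analyze aspiration-based learning rules, some of which select efficient outcomes (Karandikar et al., 1998; Marden et al., 2014). Those rules carry an explicit aspiration or benchmark variable. We show that the ordinary table of action values plays this role in an arbitrary recurrent POMDP.

## 2. Recurrent POMDPs and Reactive Policies

The environment has a finite state set $S$. Each state displays an observation from a finite set $O$. Noisy observations are covered by counting the current observation as part of the state. At time $t=0,1,\ldots$ the agent sees $o_t$ and chooses $a_t$ from a finite set $A(o_t)$. The reward $r_t\in[0,1]$ and the next state $s_{t+1}$ are drawn from a joint distribution that depends only on $(s_t,a_t)$. *Step* $t$ leads from time $t$ to time $t+1$. To avoid a trivial case, some observation offers at least two actions.

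A *policy* $\pi$ is a deterministic map from observations to actions, unless we say otherwise. We call the POMDP *recurrent* if two conditions hold.

**(A1)** There is an $N$ such that, from any state and however actions are chosen, all observations occur among $o_0,\ldots,o_{N-1}$ with probability at least $1/2$.

**(A2)** Every policy induces a Markov chain on $S$ with a single recurrent class.

Both hold if the underlying MDP is ergodic in the usual sense that every map from states to actions gives an irreducible chain (Puterman, 1994). To see (A1), start from the set of states that display a given observation. Repeatedly add every state from which each action enters the set with positive probability. This exhausts $S$, since otherwise some choice of actions would keep the remaining states closed.

Let $E_\pi$ denote stationary expectation under $\pi$. Put $J(\pi)=E_\pi[r_t]$ and $J^*=\max_\pi J(\pi)$. For $\alpha\in(0,1)$ we also need a weighted average:

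$$
w_t=1-\alpha\,\mathbf 1\{o_{t+1}=o_t\},\qquad J_\alpha(\pi)=\frac{E_\pi[w_tr_t]}{E_\pi[w_t]},\qquad J_\alpha^*=\max_\pi J_\alpha(\pi).
$$

Applying $1-\alpha\le w_t\le1$ to $r_t$ and to $1-r_t$ gives

$$
(1-\alpha)J(\pi)\le J_\alpha(\pi)\le(1-\alpha)J(\pi)+\alpha. \tag{1}
$$

Let $P_\pi$ be the transition matrix of $\pi$. By (A2), the equation $h=f+P_\pi h$ has a solution, linear in $f$, whenever $f$ has stationary mean zero. Let $K$ be an integer that bounds $N$, the number $n_Q$ of observation-action pairs, and $\|h\|_\infty$ for every $\pi$ and every such $f$ with $\|f\|_\infty\le1$.

## 3. The Agent

The agent keeps a table $Q_t$, with $V_t(o)=\max_aQ_t(o,a)$. It uses a constant learning rate $\alpha\in(0,1)$ and the update

$$
Q_{t+1}(o_t,a_t)=(1-\alpha)Q_t(o_t,a_t)+\alpha\big(r_t+\gamma V_t(o_{t+1})\big).
$$

Write $\kappa=1-\gamma$. The initial entries are arbitrary numbers in $[0,1/\kappa]$, and the update keeps them in this interval.

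As in Perkins and Pendrith (2002), an exploration strategy maps the table to a stochastic reactive policy. Call step $t$ *exploratory* if $Q_t(o_t,a_t)<V_t(o_t)-\epsilon$, and *ordinary* otherwise. A strategy is *ε-near-greedy* if, for every table and observation:

**(X1)** Every action has probability at least $\epsilon^2$.

**(X2)** The step is exploratory with probability at most $\epsilon$.

For small $\epsilon$ this includes ε-greedy selection. It also includes continuous strategies, such as acting uniformly with probability $\epsilon/2$ and otherwise using softmax at temperature $\epsilon^2$.

## 4. An Example in Which Every Fixed Point Is Bad

Consider a version of the melioration problem of Herrnstein and Prelec (1991). There is one observation and there are two actions, 0 and 1. The hidden state is the previous action. For a small $b\in(0,1/3)$,

$$
r_t=b\,\mathbf 1\{a_t=1\}+(1-2b)\,\mathbf 1\{a_{t-1}=0\}+b\,U_t,
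$$

where the $U_t$ are independent and uniform on $[0,1]$. This POMDP is recurrent. Always choosing action 0 earns $1-3b/2$, and always choosing action 1 earns $3b/2$.

Under any stochastic reactive policy, the current action is independent of the hidden state. Action 1 therefore appears to pay exactly $b$ more than action 0, and both lead to the same observation. So every fixed point of the expected update, for every exploration strategy and discount rate, satisfies

$$
Q(1)=Q(0)+b. \tag{2}
$$

To see why the agent may nevertheless do well, rewrite the update as

$$
Q_{t+1}(o_t,a_t)=(1-\alpha)Q_t(o_t,a_t)+\alpha\big(u_t+V_t(o_{t+1})\big), \tag{3}
$$

where

$$
u_t=r_t-\rho_t\in[-1,1],\qquad \rho_t=\kappa V_t(o_{t+1}).
$$

This is an undiscounted update in which rewards are compared with a slowly moving aspiration level $\rho_t$.

Suppose that the agent happens to follow, for a short while, a policy whose reward exceeds this level. The entries of that policy then climb at a constant speed and leave the other entries behind. We will show that, from a nearly level table, about $\log\log(1/\epsilon)$ unlikely choices suffice to start such a climb. Ending it by exploration takes about $\log(1/\epsilon)$ unlikely choices in quick succession, because each one closes only a fraction $\alpha$ of the gap. This imbalance keeps the aspiration level from staying below the reward of any policy.

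## 5. The Shape of the Table

Fix $K$, $\alpha$, and $\eta\in(0,1)$. Set

$$
\ell=\log(1/\epsilon),\qquad B=\ell^2,\qquad W=\lceil\epsilon^{-1/2}\rceil,\qquad n=\lceil e^{\ell^{3/2}}\rceil.
$$

From now on the strategy is ε-near-greedy, $\kappa\le e^{-\ell^2}$, and $T\ge\kappa^{-2}$.

The letters $c$ and $C$ denote positive constants that depend only on $(K,\alpha,\eta)$. The letter $C_0$ denotes a constant that depends only on $(K,\alpha)$. Their values may change from line to line. We take $\epsilon$ small enough in terms of $(K,\alpha,\eta)$, and $o(1)$ tends to zero with $\epsilon$ uniformly in everything else. The process $(s_t,Q_t)$ is Markov, so estimates stated from time 0 apply from any stopping time.

Define

$$
M_t=\max_oV_t(o),\qquad m_t=\min_oV_t(o),\qquad D_t=M_t-m_t,\qquad L_t=\min_{o,a}Q_t(o,a).
$$

Whatever action is taken, (3) gives $M_{t+1}\le M_t+1$, $L_{t+1}\ge L_t-1$, and

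$$
V_{t+1}(o)\ge(1-\alpha)V_t(o)+\alpha(m_t-1)\ge m_t-1\quad\text{for all }o. \tag{4}
$$

For a given policy $\pi$, write $q_t(o)=Q_t(o,\pi(o))$ and

$$
\bar q_t=\frac{\sum_oq_t(o)-\alpha q_t(o_t)}{|O|-\alpha},\qquad \mu=\frac{\alpha}{|O|-\alpha}.
$$

Thus $\bar q_t$ is a convex combination of the entries of $\pi$. Partial observability can distort each of these entries. The first two lemmas show that their average still moves according to the true reward of $\pi$.

**Lemma 1** *If $a_t=\pi(o_t)$, then $\bar q_{t+1}-\bar q_t\ge\mu w_tu_t$, with equality if $q_t=V_t$.*

Proof: Let $e=u_t+V_t(o_{t+1})-q_t(o_{t+1})$ and $\delta=e+q_t(o_{t+1})-q_t(o_t)$. The sum $\sum_oq_t(o)$ changes by $\alpha\delta$. Since $\delta=e$ when $o_{t+1}=o_t$,

$$
q_{t+1}(o_{t+1})-q_t(o_t)=q_t(o_{t+1})-q_t(o_t)+\alpha e\,\mathbf 1\{o_{t+1}=o_t\}.
$$

Hence the numerator of $\bar q_t$ changes by $\alpha w_te$. Finally, $e\ge u_t$, with equality if $q_t=V_t$. □

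**Lemma 2** *Fix $\pi$, times $i<j$, and $y\ge0$. However actions are chosen, the probability that $\pi$ is played at all steps in $[i,j)$ and the bound*

$$
\Big|\sum_{t=i}^{j-1}w_t\big(r_t-J_\alpha(\pi)\big)\Big|\le(1-\alpha)\eta(j-i)+y \tag{5}
$$

*fails is at most $Ce^{-cy}$.*

Proof: Let $f(s)$ be the expectation of $w_t(r_t-J_\alpha(\pi))$ when $\pi$ is played in state $s$. It has stationary mean zero. Let $h_\pi=f+P_\pi h_\pi$ with $\|h_\pi\|_\infty\le K$. Then

$$
\xi^\pi_t=\mathbf 1\{a_t=\pi(o_t)\}\big(w_t(r_t-J_\alpha(\pi))+h_\pi(s_{t+1})-h_\pi(s_t)\big) \tag{6}
$$

is a martingale difference bounded by $1+2K$. If $\pi$ is played throughout, the sum in (5) is within $2K$ of $\sum_t\xi_t^\pi$. For $y\ge4K$, Azuma's inequality bounds the probability by

$$
2\exp\left(-\frac{\big((1-\alpha)\eta(j-i)+y/2\big)^2}{2(j-i)(1+2K)^2}\right)\le2e^{-cy}.
$$

Smaller $y$ are covered by the choice of $C$. □

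Next we show that bootstrapping keeps the values of different observations close together.

**Lemma 3** *Consider either (a) the actual agent, with $v_t=V_t$, or (b) an agent that updates by (3) but is forced to play $\pi$, with $v_t=q_t$. Let $Z_t=M_t-\min_ov_t(o)$. For all $t$ and $y\ge0$,*

$$
\Pr\big(Z_t>y+e^{-ct}Z_0\big)\le Ce^{-c\min(y,t)}.
$$

Proof: In both cases $v_t\le V_t$, and $\min v_t$ falls by at most 1 per step. So $Z_{t+1}\le Z_t+2$. At ordinary steps in case (a), and at all steps in case (b),

$$
v_{t+1}(o_t)\ge(1-\alpha)v_t(o_t)+\alpha V_t(o_{t+1})-1, \tag{7}
$$

and the other coordinates do not change.

A *round* consists of $2|O|$ stretches of $N$ steps. Let $n_0=2|O|N$ be its length. A round *succeeds* if every stretch shows all observations and, in case (a), no step is exploratory. Given the past, this has probability at least $4^{-|O|}-n_0\epsilon\ge p$, where $p=4^{-|O|}/2$.

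Consider a successful round, labeled to start at time 0. Put $f_t=\min v_0-t$, $x_t=v_t-f_t$, and $\hat x_t=V_t-f_t$, so that $0\le x_t\le\hat x_t$. By (7) and (4),

$$
x_{t+1}(o_t)\ge(1-\alpha)x_t(o_t)+\alpha\hat x_t(o_{t+1}),\qquad \hat x_{t+1}\ge(1-\alpha)\hat x_t.
$$

The other coordinates of $x_t$ do not decrease. Let $\beta=\min(\alpha,1-\alpha)$, and choose $o^*$ with $V_0(o^*)=M_0$. Then $\hat x_t(o^*)\ge\beta^tZ_0$ throughout the round.

Say that $o$ is *reached* at time $t$ if $x_t(o)\ge\beta^tZ_0$. A reached observation stays reached. Moreover, $o_t$ is reached at time $t+1$ if $o_{t+1}$ equals $o^*$ or is reached at time $t$.

Suppose some observation is unreached at the start of a pair of stretches. It occurs in the first stretch, and $o^*$ occurs in the second. The last initially unreached observation to occur before that visit to $o^*$ becomes reached. So every observation is reached by the end of the round. With $\lambda=1-\beta^{n_0}$,

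$$
Z_{n_0}\le(M_0+n_0)-(f_{n_0}+\beta^{n_0}Z_0)=\lambda Z_0+2n_0.
$$

Now let $k=\lfloor t/n_0\rfloor$ and $j_0=\lfloor\min(y,t)/(4n_0)\rfloor$. By Azuma's inequality and a union bound, the following holds with probability at least $1-Ce^{-cj_0}$: for every $j\in[j_0,k]$, the last $j$ of the first $k$ rounds contain at least $pj/2$ successes. On this event,

$$
Z_t\le\lambda^{pk/2}Z_0+2n_0\Big(1+j_0+\sum_{j\ge0}\lambda^{pj/2}\Big)\le e^{-ct}Z_0+y,
$$

provided $\min(y,t)$ exceeds a constant. The remaining cases are covered by the choice of $C$. □

Let $\theta=1/\big(8\log\frac1{1-\alpha}\big)$, so that $(1-\alpha)^{\theta\ell}=\epsilon^{1/8}$. A *window* is a set of $W$ consecutive steps $[i,i+W)$. It is *regular* if:

**(R1)** $D_t\le B$ for $i\le t\le i+W$.

**(R2)** The bound (5) holds with $y=B$ for every policy and every subinterval on which that policy is played.

**(R3)** At most $\theta\ell$ of its steps are exploratory.

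**Lemma 4** *A window that starts at a fixed time $i\ge\max(W,D_0)$ is irregular with probability at most $e^{-c\ell^2}$.*

Proof: For $t\ge i$ we have $e^{-ct}D_0\le te^{-ct}\le1$. Apply Lemma 3(a) with $y=B-1$ and Lemma 2 with $y=B$. Then (R1) or (R2) fails with probability at most $CW^2e^{-cB}$. By (X2) and a union bound over sets of $\lceil\theta\ell\rceil$ steps, (R3) fails with probability at most $(W\epsilon)^{\theta\ell}\le(2\sqrt\epsilon)^{\theta\ell}$. □

In particular, Lemma 4 applies whenever $i\ge1/\kappa$.

## 6. Lock-In and the Aspiration Level

Call time $t$ *flat* if $M_t-L_t\le2B$, and *low* if $\kappa L_t\le J_\alpha^*-3\eta$. The next lemma says that, from a flat and low table, the agent can lock in to a good policy for $n$ steps. The probability is small, but it is far larger than $1/n$.

**Lemma 5** *If time 0 is flat and low, then with probability at least $e^{-\ell^{5/4}}$ no time in $[W,n]$ is flat.*

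Proof: Let $\pi$ maximize $J_\alpha$. Call the pairs $(o,a)$ with $a\ne\pi(o)$ *rivals*. Let $R_t$ be the largest rival entry, and let $G_t=\min_oq_t(o)-R_t$. When $G_t\ge1$, we have $q_t=V_t$, and step $t$ is ordinary exactly when $a_t=\pi(o_t)$.

On every path and for all $t\le2n$,

$$
\rho_t\le\kappa M_t\le\kappa(L_0+2B+2n)\le J_\alpha^*-2\eta.
$$

Put $g=\mu(1-\alpha)\eta$. If $\pi$ is played on $[i,j)$, with $j\le2n$, and (5) holds, then Lemma 1 gives

$$
\bar q_j-\bar q_i\ge g(j-i)-\mu y. \tag{8}
$$

*Entering.* First consider the agent forced to play $\pi$. Its rival entries are constant. Take $Z_t$ as in Lemma 3(b), so that $Z_0\le2B$, and let $t'=\lfloor t/2\rfloor$. We have $\min q_t\ge\bar q_t-Z_t$ and $R_t\le M_{t'}\le\bar q_{t'}+Z_{t'}$. Therefore

$$
G_t\ge\bar q_t-\bar q_{t'}-Z_t-Z_{t'}.
$$

Use Lemma 2 and (8) on $[t',t)$ with $\mu y=gt/4$. Use Lemma 3(b) at times $t$ and $t'$ with $y=gt/16$. Except with probability $Ce^{-ct}$, these give

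$$
G_t\ge gt/8-4Be^{-ct'}.
$$

Take $t_0=\lceil C\log\ell\rceil$ with $C$ large enough, and sum the failure probabilities over $t\ge t_0$. With probability at least $1/2$, we have $G_t\ge gt/16\ge1$ for all $t\in[t_0,W]$.

Along such a path, the actual agent chooses $\pi(o_t)$ with probability at least $\epsilon^2$ when $t<t_0$, and at least $1-\epsilon$ afterwards. The environment responds to the two agents in the same way. Since $gW/16\ge\epsilon^{-1/4}$, the actual agent satisfies

$$
\Pr\big(G_W\ge\epsilon^{-1/4}\big)\ge\tfrac12\,\epsilon^{2t_0}(1-\epsilon)^W\ge e^{-C\ell\log\ell}. \tag{9}
$$

*Staying.* Suppose that $G_i\ge\epsilon^{-1/4}$, that $i\le n$, and that the window starting at $i$ is regular. We claim that $G_t>2B$ throughout the window and that $G_{i+W}\ge\epsilon^{-1/4}$.

Let $H_t=\bar q_t-R_t\ge G_t$. Consider an exploratory step taken when $G_t\ge1$. The vector $q_t=V_t$ does not change, so $\bar q_{t+1}\ge\bar q_t-B$ by (R1). Also

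$$
R_{t+1}\le(1-\alpha)R_t+\alpha(M_t+1)\le(1-\alpha)R_t+\alpha(\bar q_t+B+1).
$$

Hence $H_{t+1}\ge(1-\alpha)H_t-3B$. By (R2) and (8), a sequence of $j$ consecutive ordinary steps taken while $G\ge1$ increases $H$ by at least $gj-\mu B$.

Now let $t\le i+W$, and suppose that $G\ge1$ at all times in $[i,t)$. Let $\nu$ be the number of ordinary steps in $[i,t)$. Composing the two estimates and using (R3),

$$
H_t\ge\epsilon^{1/8}(H_i+g\nu)-CB\ell.
$$

The entries of $q_t$ differ by at most $B+2$, since $q_{t-1}=V_{t-1}$. Thus

$$
G_t\ge\epsilon^{-1/8}+\epsilon^{1/8}g\nu-CB\ell>2B.
$$

By induction this holds up to $t=i+W$. At that time $\nu\ge W-\theta\ell$, so $G_{i+W}\ge c\epsilon^{-3/8}\ge\epsilon^{-1/4}$. This proves the claim.

Finally, $D_0\le2B\le W$. By (9) and Lemma 4, the probability that $G_W\ge\epsilon^{-1/4}$ and the windows starting at $W,2W,\ldots,\lfloor n/W\rfloor W$ are all regular is at least

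$$
e^{-C\ell\log\ell}-ne^{-c\ell^2}\ge e^{-\ell^{5/4}}.
$$

On this event, $M_t-L_t\ge G_t>2B$ for all $t\in[W,n]$. □

As long as $D_t\le B$, the smallest entry can fall only when the table is flat. At other times exploration pulls it up. Since Lemma 5 makes flat and low tables very rare, the aspiration level must usually be high. Write

$$
d_t=(J_\alpha^*-\rho_t)^+.
$$

**Lemma 6** $E\sum_{t<T}d_t\le4\eta T$.

Proof: In an interval of $n$ steps, mark the first time that is flat and low. Then repeatedly mark the first such time at least $W$ steps after the previous mark. By Lemma 5, each mark is the last with conditional probability at least $e^{-\ell^{5/4}}$. The expected number of flat and low times in the interval is therefore at most $We^{\ell^{5/4}}$.

Call time $t$ *bad* if it is both flat and low, or if $D_t>B$. Using Lemma 4 for the second possibility, the expected number of bad times before $T$ is at most

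$$
\frac{2T}{n}We^{\ell^{5/4}}+\frac1\kappa+1+Te^{-c\ell^2}\le\epsilon^4T.
$$

If $t$ is low but not bad, then $m_t>L_t+B$. The target $u_t+V_t(o_{t+1})$ in (3) is then at least $L_t+1$.

Let $L^*=(J_\alpha^*-3\eta)/\kappa$ and $F_t=\min(L_t,L^*-1)$. The process $F$ can decrease only at bad times, and then by at most 1. It ranges over an interval of length at most $1/\kappa$. So the expected sum of its increases before $T$ is at most $1/\kappa+\epsilon^4T\le2\epsilon^4T$.

Divide time into blocks of $W'=\lceil\epsilon^{-3}\rceil$ steps. Discard the following blocks:

- Blocks that contain a bad time. Their expected total length is at most $W'\epsilon^4T=o(1)T$.
- Blocks in which some entry is not updated. By (A1) and (X1), a block is of this kind with probability at most $n_Q(1-\epsilon^2/2)^{\lfloor W'/N\rfloor}=o(1)$.
- The last, incomplete block.

On each remaining block $F$ is nondecreasing. Suppose such a block starts at $i$ and contains a time with $L_t\le L^*-2$. Then $L_i\le L^*-2$.

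We claim that $F$ rises by at least $\alpha$ over this block. If some time in the block is not low, $F$ rises to $L^*-1$. Otherwise $L$ never falls, and every target is at least $L_i+1$. Every entry is updated, so every entry ends at $L_i+\alpha$ or above. This proves the claim.

The expected total length of these blocks is thus at most $2W'\epsilon^4T/\alpha=o(1)T$. It follows that $L_t>L^*-2$ at all but an expected fraction $o(1)$ of times. At those times $\rho_t\ge\kappa L_t$ gives $d_t\le3\eta+2\kappa$. At all times $d_t\le1$. □

## 7. Optimality of the Average Reward

High action values do not by themselves imply high reward. The table might rise quickly with few entries in use, and then fall slowly with many in use. We exclude this by showing that any sustained rise is produced by a single policy. Since the aspiration level is usually close to $J_\alpha^*$ or above it, no policy can produce a fast rise.

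Divide $[0,T)$ into consecutive windows and a remainder. A *run* is a maximal interval $[i,j)$ of ordinary steps inside one regular window. All other steps are *stray*. For a run, define

$$
\Gamma=B+\sum_{t=i}^{j-1}(\eta+d_t).
$$

There are at most $(\theta\ell+1)T/W$ runs. By (X2) and Lemmas 4 and 6,

$$
E\sum_{\text{runs}}\Gamma\le(5\eta+o(1))T,\qquad E[\text{number of stray steps}]=o(1)T. \tag{10}
$$

Let $\Sigma_t$ denote the sum of all entries of $Q_t$.

**Lemma 7** *Every run $[i,j)$ satisfies $\Sigma_j-\Sigma_i\ge n_Q(M_j-M_i)-C_0\Gamma$.*

Proof: We first show that

$$
M_j-M_{i'}\le C_0\Gamma\quad\text{for all }i'\in[i,j]. \tag{11}
$$

At an ordinary step, the second-largest entry in a row of the table increases by at most $\epsilon$. Indeed, its new value is at most the largest entry of the row that was not updated. That entry was either the old second-largest, or the old maximum and within $\epsilon$ of the entry chosen. Since $\epsilon W\le1$, all second-largest entries are at most $M_{i'}+1$ during $[i',j]$.

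Let $k$ be the last time in $[i',j]$ with $m_k\le M_{i'}+2$. If $k=j$, then (11) follows from (R1).

Otherwise, at all times in $[k+1,j]$, each row has one entry above $M_{i'}+2$ and all its other entries are at most $M_{i'}+1$. Ordinary steps choose and update only the leading entry, so the leader cannot change. Thus a single policy $\pi$ is played on $[k+1,j)$, with $q_t=V_t$.

The equality case of Lemma 1, (R2), and $J_\alpha(\pi)-\rho_t\le d_t$ give $\bar q_j-\bar q_{k+1}\le\mu\Gamma$. Also $M_j\le\bar q_j+B$, and $\bar q_{k+1}\le M_k+1\le M_{i'}+B+3$. This proves (11).

Now consider any entry. If it is not updated in the run, its change is $0\ge M_j-M_i-C_0\Gamma$. If it is last updated at step $t$, its final value is at least

$$
m_t-1\ge M_t-B-1\ge M_j-C_0\Gamma,
$$

and its initial value is at most $M_i$. Summing over entries completes the proof. □

**Theorem 1** *For every $K$ and all $\alpha,\eta\in(0,1)$ there is an $\epsilon_0(K,\alpha,\eta)>0$ with the following property. Take any recurrent POMDP with constant $K$, any $\epsilon\le\epsilon_0$, any ε-near-greedy strategy, and any discount rate with*

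$$
0<1-\gamma\le\epsilon^{\log(1/\epsilon)}.
$$

*Then from every initial state and every initial table with entries in $[0,1/(1-\gamma)]$, Q-Learning with learning rate $\alpha$ satisfies*

$$
\frac1T\,E\sum_{t<T}r_t\ \ge\ (1-\alpha)^2J^*-\eta\qquad\text{for all }T\ge(1-\gamma)^{-2}.
$$

*The same lower bound holds almost surely for $\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t$. If consecutive observations always differ, the factor $(1-\alpha)^2$ can be omitted.*

Proof: Let $\Phi_t=\Sigma_t-\alpha V_t(o_t)$. At an ordinary step, (3) gives

$$
\Phi_{t+1}-\Phi_t\le\alpha(u_t+\epsilon)-\alpha\big(V_{t+1}(o_{t+1})-V_t(o_{t+1})\big).
$$

The last difference is zero if $o_{t+1}\ne o_t$. If $o_{t+1}=o_t$, it is at least $Q_{t+1}(o_t,a_t)-V_t(o_t)\ge\alpha u_t-\epsilon$. In both cases,

$$
\Phi_{t+1}-\Phi_t\le\alpha(w_tu_t+2\epsilon).
$$

Sum this over a run. By Lemma 7, $\epsilon W\le1$, and $V_j(o_j)-V_i(o_i)\le M_j-M_i+B$,

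$$
\alpha\sum_{t=i}^{j-1}w_tu_t\ge(n_Q-\alpha)(M_j-M_i)-C_0\Gamma.
$$

At a stray step, $M_{t+1}-M_t\le1$ gives

$$
\alpha w_tu_t\ge(n_Q-\alpha)(M_{t+1}-M_t)-C_0.
$$

Add these inequalities over all runs and stray steps. The terms in $M$ telescope, and $M_T-M_0\ge-1/\kappa=-o(1)T$. Also $w_t(r_t-J_\alpha^*)\ge w_tu_t-d_t$. By (10) and Lemma 6,

$$
E\sum_{t<T}w_t(r_t-J_\alpha^*)\ge-(C_0\eta+o(1))T. \tag{12}
$$

Since $r_t\ge w_tr_t$ and $w_t\ge1-\alpha$, the expected average reward is at least $(1-\alpha)J_\alpha^*-C_0\eta-o(1)$. The constant $C_0$ does not depend on $\eta$. The stated bound therefore follows from (1) after rescaling $\eta$. If consecutive observations always differ, then $w_t=1$ and $J_\alpha=J$.

The bound is uniform in the initial condition. It thus holds conditionally on the past for each successive block of $\lceil\kappa^{-2}\rceil$ steps. The strong law for bounded martingale differences gives the almost sure statement. □

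**Corollary 1** *There is one deterministic schedule $(\alpha_t,\epsilon_t,\gamma_t)\to(0,0,1)$ such that, in every recurrent POMDP, ε-greedy Q-Learning started from the zero table satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t\ge J^*\quad\text{almost surely.}
$$

Proof: Epoch $k=2,3,\ldots$ lasts $k^2$ steps and uses $\gamma=1-1/k$, $\epsilon=e^{-\sqrt{\log k}}$, and $\alpha=1/j_k$. Here $j_k$ is the largest integer $j\in[2,k]$ with $\epsilon\le\epsilon_0(j,1/j,1/j)$, or 2 if there is none. Then $j_k\to\infty$.

The table is never reset, and its entries lie in $[0,k]$ during epoch $k$. For all large $k$ we have $j_k\ge K$, and Theorem 1 applies. So the average reward $Y_k$ of the epoch satisfies $E[Y_k\mid\text{past}]\ge J^*-3/j_k$.

The martingale $\sum_k(Y_k-E[Y_k\mid\text{past}])/k$ is bounded in $L^2$ and hence converges. By Kronecker's lemma,

$$
k^{-3}\sum_{i\le k}i^2\big(Y_i-E[Y_i\mid\text{past}]\big)\to0\quad\text{almost surely.}
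$$

An incomplete epoch is a vanishing fraction of the elapsed time, so the result follows. □

## 8. Optimality of the Greedy Policy

Theorem 1 allows the agent to earn its reward by switching rapidly among policies. We now show that noise in the rewards rules this out. When the leader of a row is overtaken, it typically falls well below the new leader, and Lemma 7 limits how often that can happen.

Say that the rewards are *continuously distributed* if the law of $r_t$ given $(s_t,a_t,s_{t+1})$ has no atoms. Let $\pi_t$ be the greedy policy of $Q_t$, with ties broken in a fixed order. Let $\Delta$ be the difference between $J^*$ and the next largest value of $J$, with $\Delta=1$ if there is none.

**Theorem 2** *Take a recurrent POMDP with continuously distributed rewards. Let $0<\alpha<\Delta/2$ and $\eta'>0$. For all sufficiently small $\epsilon$, and all strategies, discount rates, initial conditions, and $T$ as in Theorem 1,*

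$$
\frac1T\sum_{t<T}\Pr\big(J(\pi_t)=J^*\big)\ge1-\eta'\qquad\text{and}\qquad\Big|\frac1T\,E\sum_{t<T}r_t-J^*\Big|\le\eta'.
$$

Proof: Let $x_t$ and $x_t'$ be the old and new values of the entry updated at step $t$. Let $z_t$ be the largest other entry in its row, or $-\infty$ if there is none. Put $\Psi_t=\Sigma_t-\sum_oV_t(o)$.

At an ordinary step in a row with several actions, $x_t\ge z_t-\epsilon$, and so

$$
\Psi_{t+1}-\Psi_t=\min(x_t',z_t)-\min(x_t,z_t)\le\epsilon-(z_t-x_t')^+.
$$

The resulting inequality is trivial in a row with one action. Sum over a run, and use Lemma 7 together with $\sum_o(V_j(o)-V_i(o))\le|O|(M_j-M_i+B)$. This gives

$$
\sum_{t=i}^{j-1}(z_t-x_t')^+\le(n_Q-|O|)(M_i-M_j)+C_0\Gamma.
$$

At a stray step, $0\le(n_Q-|O|)(M_t-M_{t+1})+C_0$. Adding these inequalities and using (10),

$$
E\sum_{t\text{ in runs}}(z_t-x_t')^+\le(C_0\eta+o(1))T. \tag{13}
$$

Call step $t$ *unsettling* if $x_t'\le z_t+\epsilon$. Fix $\zeta>0$ and let $\epsilon\le\zeta$. An unsettling step has either $z_t-x_t'>\zeta$ or $|x_t'-z_t|\le\zeta$.

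Given the past, $a_t$, and $s_{t+1}$, the second event confines $r_t$ to an interval of length $2\zeta/\alpha$. Its probability is at most some $\omega(\zeta)$ that tends to zero with $\zeta$, because the finitely many reward distribution functions are uniformly continuous. By (10) and (13), the expected fraction of unsettling steps is at most

$$
\chi=\omega(\zeta)+\frac{C_0\eta+o(1)}{\zeta}+o(1).
$$

Call step $t$ *clean* if $a_t=\pi_t(o_t)$ and $\pi_{t+1}=\pi_t$. If the previous visit to the row was not unsettling, the action chosen then leads the row by more than $\epsilon$. Step $t$ is then clean unless it is exploratory or unsettling. So the expected fraction of steps that are not clean is at most $2\chi+\epsilon+|O|/T$.

The policy $\pi_t$ is known at time $t$, so the variables $\xi_t^{\pi_t}$ of (6) have mean zero. At a clean step,

$$
\xi_t^{\pi_t}=w_t\big(r_t-J_\alpha(\pi_t)\big)+h_{\pi_{t+1}}(s_{t+1})-h_{\pi_t}(s_t).
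$$

At any other step the two sides differ by at most $C_0$. Telescoping gives

$$
\Big|E\sum_{t<T}w_t\big(r_t-J_\alpha(\pi_t)\big)\Big|\le(C_0\chi+o(1))T. \tag{14}
$$

Together with (12), this yields

$$
\frac{1-\alpha}{T}\,E\sum_{t<T}\big(J_\alpha^*-J_\alpha(\pi_t)\big)\le C_0(\eta+\chi)+o(1).
$$

The right side can be made arbitrarily small by choosing first $\zeta$, then $\eta$, and then $\epsilon$. By (1), every policy with $J(\pi)<J^*$ has

$$
J_\alpha^*-J_\alpha(\pi)\ge(1-\alpha)\Delta-\alpha>0.
$$

This proves the first claim.

The derivation of (14) also applies with $w_t$ replaced by 1, $J_\alpha$ replaced by $J$, and the corresponding functions $h_\pi$. Combined with the first claim, it proves the second. □

The second claim shows that the benchmark $J^*$ is exact. In general it cannot be replaced by the reward of the best stochastic or history-dependent policy.

## 9. Example Revisited

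In the POMDP of Section 4, take $\alpha<(1-3b)/2$ and $\epsilon<b$. Use either ε-greedy selection or the continuous strategy of Section 3. For the latter, Corollary 1 of Perkins and Pendrith (2002) guarantees a fixed point. By (2), every fixed-point policy chooses action 0 with probability at most $\epsilon$. It therefore earns at most $3b/2+\epsilon$.

By Theorem 2, for small $\epsilon$ and $\gamma$ close enough to one, the agent actually earns within $\eta'$ of $1-3b/2$. For all but an expected fraction $\eta'$ of the time it has $Q_t(0)\ge Q_t(1)$. At those times its table is at distance at least $b/2$, in the maximum norm, from every fixed point. As $b\to0$, the gap between the fixed-point reward and the actual reward approaches the entire reward range.

The advantage of the non-converging agent can thus be as large as possible. It does not depend on discontinuous action selection.

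## 10. Conclusions and Future Work

We showed that Q-Learning with a constant learning rate competes with the best deterministic reactive policy in every recurrent POMDP, provided exploration is rare and the horizon is long. The quality of its fixed points does not limit its long-run performance. The results also apply to agents with finite memory, or with lotteries over actions as extra actions, whenever the enlarged POMDP is recurrent.

The guarantee is not an efficiency result. The threshold $\epsilon_0$ may be extremely small and the time required extremely long, as the hardness of the underlying search problem suggests. We do not know whether $1-\gamma$ can be taken polynomial in $\epsilon$.

Our recurrence conditions are not implied by the ergodicity assumption of Perkins and Pendrith. In their example one policy never sees observation $B$, so (A1) fails, and their discount rate of 0.9 is outside our regime. The theorems establish the phenomenon for a broad class of POMDPs but do not analyze that particular simulation. When all observations share an action set and (A2) holds, the agent can enforce (A1) by occasionally replacing its observation with a uniformly random one. This preserves (A2) and changes $J^*$ arbitrarily little. Whether (A1) can be dropped for the unmodified agent remains open.

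Finally, Lemma 5 uses the maximum in the Q-Learning target, which shields the leading entries from the stale ones. Sarsa bootstraps from a stale entry whenever it explores, so our proof does not cover it. Whether Sarsa or Sarsa(λ) has a similar guarantee is a natural next question.
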